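\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\uo}{\underline{\omega}}

\title{Dimension-Free Acceleration of Coordinate Descent\\ with Bandit Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The greedy coordinate descent method max\_r of Salehi, Thiran and Celis reaches accuracy $\varepsilon$ in $O(1/\varepsilon)$ updates, but it reads all $d$ partial derivatives before each of them. Accelerated methods lower the power of $1/\varepsilon$, yet $d$ still multiplies that power. We give a method that separates the two. It observes one partial derivative per iteration and learns its sampling distribution from the distances that the coordinates travel. If a solution has $s$ non-zero entries and $\ell_1$-norm $D$, the method needs $\tO(sd+D\sqrt{sm/\varepsilon})$ partial derivatives, where $m\le d$ is an effective dimension of the set of near-optimal points. No form of strong convexity is assumed. For Lasso and $L_1$-regularized logistic regression, this yields a $1/T^2$ rate with no factor of $d$, after a burn-in that is additive in the dimension and the conditioning. A version for arbitrary solutions improves the guarantee of max\_r in terms of its own parameters. We also prove that the term $sd$ is necessary for zero-respecting methods, and that no deterministic method based on full gradients can match our bound.
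\end{abstract}

\section{Introduction}

Training a generalized linear model usually amounts to minimizing a cost function
\begin{equation}\label{eq:cost}
F(x)=f(Ax)+\sum_{i=1}^d g_i(x_i),
\end{equation}
where $f:\R^n\to\R$ is convex and $1/\beta$-smooth, the $g_i$ are closed and convex, and the data matrix $A$ has columns $a_1,\dots,a_d$. Lasso will serve as our example: $f$ is a squared loss, $g_i(x_i)=\lambda|x_i|$, and the solution typically uses only $s\ll d$ features.

Coordinate descent (CD) is attractive for \eqref{eq:cost} because a partial derivative is about $d$ times cheaper than a gradient. With uniform sampling, however, most iterations go to coordinates that do not need to move. Salehi, Thiran and Celis \cite{STC} proposed the rule max\_r, which selects the coordinate with the best guaranteed decrease of $F$. Suppose that the columns have unit norm and that each $g_i$ is finite only inside $[-L,L]$. Their main result \cite[Theorem~2]{STC} bounds the error after $t\ge t_0$ iterations by
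\begin{equation}\label{eq:source}
\frac{8L^2\eta^2/\beta}{2d+t-t_0},
\end{equation}
where $t_0$ is a burn-in and $\eta\le d$ bounds, along the run, the duality gap divided by its largest coordinate-wise term. The number of iterations can thus be independent of $d$. The work is not: accuracy $\varepsilon$ costs about $d\eta^2L^2/(\beta\varepsilon)$ partial derivatives. Their bandit variant B\_max\_r has cheap iterations, but its proven advantage over uniform sampling rests on an assumption about the quality of its estimates.

Sharper bounds are now known for greedy and for accelerated methods (see Table~\ref{tab}). Each of them is still a product of $d$ and a power of $1/\varepsilon$. One would like to pay for the dimension only while searching for the relevant coordinates, and then to converge at an accelerated rate that ignores the others.

In this work, we obtain such a guarantee with bandit feedback. Our algorithm B\_path runs accelerated CD in bins, and after each bin it raises the sampling weights of the coordinates that moved. For a solution with $s$ non-zero entries and $\ell_1$-norm $D$, it needs
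\[
\tO\Big(sd+D\sqrt{sm/\varepsilon}\Big)
\]
partial derivatives (see Theorem~\ref{thm:main}). The effective dimension $m\le d$ measures over how many coordinates two near-optimal points can differ, and the algorithm does not need to know it. For Lasso the bound becomes $\tO(s(d+D/\bar\delta+D/\sqrt\varepsilon))$, where $s$ counts the tight dual constraints and $1/\bar\delta$ is an average inverse slack of the others (see Corollary~\ref{cor:free}). This can be $d$ times smaller than the bound of accelerated CD with uniform sampling.

The theorem also covers solutions that are not sparse. It then replaces the $1/t$ rate in \eqref{eq:source} by a $1/t^2$ rate in terms of the same $\eta$, with iterations that are $d$ times cheaper (see Corollary~\ref{cor:eta}). Finally, we prove two lower bounds in Section~\ref{sec:lower}. The first shows that our terms in $d$ are optimal, up to logarithms, in a class that contains the usual CD methods. The second shows that deterministic full-gradient methods need $\Omega(\varepsilon^{-1/3})$ passes over the coordinates even when $s=1$. For $s=1$ and $d\ge1/\varepsilon$, B\_path needs only polylogarithmically many.

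\section{Technical Contributions}

\subsection{Preliminaries}\label{sec:prelim}

We assume that $F$ has a minimizer $\bar x$, that $F$ is finite at the starting point $x^0$, and that no column of $A$ is zero. The \emph{sub-optimality gap} is $\epsilon(x)=F(x)-F(\bar x)$. We are given a bound $\cE_0\ge\epsilon(x^0)$, such as the initial duality gap, and a target $\varepsilon\in(0,\cE_0)$.

Unless stated otherwise, we work in the variables $\|a_i\|(x_i-x_i^0)/\sqrt\beta$. In these variables $x^0=0$, and the smooth part $\phi$ of $F$ satisfies
\begin{equation}\label{eq:smooth}
\phi(x+he_i)\le\phi(x)+h\nabla_i\phi(x)+h^2/2\qquad\text{for all }x\in\R^d,\ h\in\R,\ i\in[d].
\end{equation}
Theorem~\ref{thm:main} uses only \eqref{eq:smooth} and convexity, so it does not require bounded supports.

The cost of a method is the number of partial derivatives $\nabla_i\phi$ that it evaluates, and a \emph{pass} is $d$ evaluations. We write $\|h\|_q=(\sum_i|h_i|^q)^{1/q}$ for every $q>0$, and $|h|$ for the vector of absolute values. We denote by $\sigma_s(u)$ the Euclidean norm of $u$ after its $s$ entries of largest magnitude are removed.

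\subsection{Effective Dimension}

The ratio $\|h\|_{1/2}/\|h\|_1$ is a soft count of the non-zero entries of $h$. It never exceeds their number, and it equals their number when they all have the same magnitude. We apply this count to short chords of the set of near-optimal points.

\begin{definition}\label{def:m}
Fix $\varepsilon>0$, $D>0$, $s\in[d]$ and a point $u$ with $\|u\|_1\le D$. Let
\[
\cQ=\{x-x' : \epsilon(x)\le\varepsilon,\ \epsilon(x')\le\varepsilon,\ \|x-x'\|_1\le D/s\}.
\]
The \emph{effective dimension} is
\[
m=\max\Big\{\frac{\|u\|_{1/2}}{D},\ \sup_{h\in\cQ}\frac{\|h\|_{1/2}}{D/s}\Big\}\le d .
\]
\end{definition}

Unlike $\eta$, this quantity does not depend on the run of an algorithm. It is small when most coordinates of $\bar x$ sit at kinks of the $g_i$. Call $\delta_i\ge0$ a \emph{slack} of coordinate $i$ if both numbers $-\nabla_i\phi(\bar x)\pm\delta_i$ belong to $\partial g_i(\bar x_i)$. Zero is always a slack. For $g_i=\lambda|\cdot|$ we can take $\delta_i=\lambda-|\nabla_i\phi(\bar x)|$.

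\begin{lemma}\label{lem:slack}
For any slacks $\delta_1,\dots,\delta_d$,
\[
\sup_{h\in\cQ}\frac{\|h\|_{1/2}}{D/s}\le3\sum_{i=1}^d\frac{s\varepsilon}{s\varepsilon+D\delta_i}.
\]
\end{lemma}

Our sampling weights will be sums of absolute values of many chords. The quasi-norm $\|\cdot\|_{1/2}$ can violate the triangle inequality for $N$ vectors by a factor of $N$. Because $\cQ$ is convex, we lose only a logarithm.

\begin{lemma}\label{lem:sum}
If $h^t\in c_t\cQ$ with $c_t>0$ for $t\in[N]$, then
\[
\Big\|\sum_{t=1}^N|h^t|\Big\|_{1/2}\le4\log(2N)\,\frac{mD}{s}\sum_{t=1}^Nc_t .
\]
\end{lemma}

All results are proven in Appendix~\ref{app:proofs}.

\subsection{The Bandit Algorithm (Partial Information Setting)}

B\_path (Algorithm~\ref{alg}) proceeds in $J$ stages, each of which halves a bound $\cE$ on the error. A stage works on $F$ plus a small $\ell_1$ penalty, which keeps the iterates near $x^0$, and it consists of $B$ bins. In a bin, the weight $\omega_i$ sets both how far coordinate $i$ may move and how often it is sampled. After the bin, $\omega_i$ grows in proportion to the distance that the coordinate has traveled.

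Let $K=D^2/\varepsilon$, and let $\ell$ be the least positive integer with $2^\ell\ge2+2\cdot10^5\,\ell K$. Then $\ell\ge2$ and $\ell=O(\log(2+K))$. For a failure probability $\rho\in(0,1)$, set
\begin{equation}\label{eq:param}
J=\Big\lceil\log_2\frac{\cE_0}{\varepsilon}\Big\rceil,\qquad B=10s\ell,\qquad\theta=\frac{10^{-6}}{1+K},\qquad M=\Big\lceil\log_2\frac{JB}{\theta\rho}\Big\rceil .
\end{equation}
Inside a bin we use ALPHA, the accelerated proximal CD method with arbitrary sampling of Qu and Richt\'arik \cite{QR}, recalled in Appendix~\ref{app:def}.

\begin{algorithm}[t]
\caption{B\_path}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} $\varepsilon$, $\cE_0$, $s$, $D$, $\sigma$, $\rho$
\STATE \textbf{initialize:} $x=0$
\FOR{$j=0$ \textbf{to} $J-1$}
\STATE Set $\cE=2^{-j}\cE_0$, \ $H=F+\frac{\cE}{10D}\|\cdot\|_1$, \ $\tau=\frac{s\cE}{100D}$, \ $\uo=1+\frac{4\sigma^2}{s^2\cE}$
\STATE Set $y^0=x$ and $\omega_i^0=\uo+|x_i|/\tau$ for all $i\in[d]$
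\FOR{$t=0$ \textbf{to} $B-1$}
\STATE Let $P_t(y)=H(y)+\sum_i(y_i-y_i^t)^2/(2\omega_i^t)$, \ $Z_t=\sum_i\sqrt{\omega_i^t}$, \ $p_i=\sqrt{\omega_i^t}/Z_t$
\STATE From $y^t$, make $M$ consecutive runs of ALPHA on $P_t$ with distribution $p$, each of $\lceil4Z_t\rceil$ iterations, and call the result $y^{t+1}$
\STATE Set $\omega_i^{t+1}=\omega_i^t+|y_i^{t+1}-y_i^t|/\tau$ for all $i\in[d]$
\ENDFOR
\STATE Set $x=y^B$
\ENDFOR
\STATE \textbf{output:} $x$
\end{algorithmic}
\end{algorithm}

From now on, $\tO$ hides polylogarithmic factors in $s$, $K$, $\cE_0/\varepsilon$ and $1/\rho$.

\begin{theorem}\label{thm:main}
Let $s\in[d]$, $D>0$ and $\sigma\ge0$. Suppose that some point $u$ satisfies
\[
\epsilon(u)\le\varepsilon/10,\qquad\|u\|_1\le D,\qquad\sigma_s(u)\le\sigma,
\]
and let $m$ be as in Definition~\ref{def:m}. With probability at least $1-\rho$, B\_path outputs a point $x$ with $\epsilon(x)\le\varepsilon$ and evaluates
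\begin{equation}\label{eq:main}
T=\tO\Big(sd+\frac{d\sigma}{\sqrt\varepsilon}+D\sqrt{\frac{sm}{\varepsilon}}\Big)
\end{equation}
partial derivatives.
\end{theorem}

\emph{Why are $\tO(s)$ bins enough?} Compare the iterate with the fixed point $u$. By convexity, the error is controlled by the subgradient entries, weighted by $|y_i^t|+|u_i|$. A large entry doubles the weight of its coordinate, and a weight can double only $\ell$ times in a stage. The $s$ leading coordinates of $u$ can therefore spoil at most $s\ell$ bins. Other coordinates may have large entries in every bin, but these are charged only to the tail $\sigma$.

\emph{Why are the bins cheap?} A bin costs about $\sum_i\sqrt{\omega_i}$ iterations. All the points $y^t$ of a stage lie in one level set, so the weights are built from chords of that set, and Lemma~\ref{lem:sum} applies.

Combining the theorem with Lemma~\ref{lem:slack} removes the dimension from the accelerated term.

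\begin{corollary}\label{cor:free}
Let $S$ be a set of $s\ge1$ coordinates that contains the support of $\bar x$, and let every $i\notin S$ have a slack $\delta_i>0$. Put $1/\bar\delta=\frac1d\sum_{i\notin S}1/\delta_i$ and let $\|\bar x\|_1\le D$. Then Theorem~\ref{thm:main} holds with $\sigma=0$ and
\[
T=\tO\Big(s\Big(d+\frac{D}{\bar\delta}+\frac{D}{\sqrt\varepsilon}\Big)\Big).
\]
\end{corollary}

Coordinates with zero or very small slack can be placed in $S$, so strict complementarity is not needed. To compare with \eqref{eq:source}, take Lasso with unit columns, $x^0=0$ and $L=F(0)/\lambda$, as in \cite{STC}. We can use $D=L/\sqrt\beta$. After the burn-in, $T$ partial derivatives then give an error of $\tO(s^2L^2/(\beta T^2))$, whereas \eqref{eq:source} gives $O(d\eta^2L^2/(\beta T))$.

The next result needs neither sparsity nor slacks. It rests on the observation that a small $\eta$ forces the path of max\_r to be short, so that the endpoint of this path can serve as $u$.

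\begin{corollary}\label{cor:eta}
In the original variables, let $\|a_i\|=1$ and let each $g_i$ be finite only inside $[-L,L]$. Consider max\_r with the reference update or the proximal update (see Appendix~\ref{app:def}), and let $\eta$ be its constant in \eqref{eq:source} up to the time its error reaches $\varepsilon/10$. Put $K_\eta=\eta^2L^2/(\beta\varepsilon)$. For suitable $s$, $D$ and $\sigma$, Theorem~\ref{thm:main} holds with
\[
T=\tO\big(d+dK_\eta^{1/3}+d^{3/4}K_\eta^{1/2}\big).
\]
\end{corollary}

The guarantee \eqref{eq:source} calls for about $K_\eta$ iterations, and hence $dK_\eta$ partial derivatives. For $K_\eta\ge d^{3/2}$, our number of partial derivatives is, up to logarithms, below even that number of iterations. Theorem~\ref{thm:main} also recovers the bound of Approx \cite{FR} up to logarithms: the choice $u=\bar x$, $s=1$, $\sigma=\|\bar x\|_2$ and $D=\sqrt d\,\sigma$ gives $T=\tO(d+d\|\bar x\|_2/\sqrt\varepsilon)$.

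Compressible solutions lie between the sparse and the general case.

\begin{corollary}\label{cor:q}
Let $\|\bar x\|_q\le D$ for some $q\in(0,1)$, and let $1\le K\le d$. For suitable $s$ and $\sigma$, B\_path reaches accuracy $\varepsilon$ in $\tO(K^{q/(2+q)})$ passes with probability at least $1-\rho$.
\end{corollary}

\begin{remark}
B\_path uses momentum, so it is not a selection rule for the update class $\mathcal H$ of \cite{STC}, and $F$ need not decrease at every iteration. An iteration takes one partial derivative and at most two proximal steps on one $g_i$. If $\nabla f$ costs $O(n)$ operations, the implementation of \cite{FR,QR} needs $O(n+\log d)$ operations per iteration, as B\_max\_r does. The $O(d)$ work between runs is amortized because $Z_t\ge d$.
\end{remark}

\begin{table}[t]
\centering
\caption{Guaranteed numbers of partial derivatives for normalized data, without logarithms and additive terms $d$. Here $R_1$ is the $\ell_1$-radius of the initial level set and $\Lambda=\|A\|^2/\beta\ge1$. The last column gives the best case of each bound when $s$ and $D=\|\bar x\|_1$ are constant, $\delta_i=1/d$ for $i\notin S$, and $\varepsilon=1/d^2$.}\label{tab}
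\medskip
\begin{tabular}{lll}
\toprule
\textbf{method}&\textbf{partial derivatives}&\textbf{example}\\
\midrule
max\_r \cite{STC}&$d\eta^2L^2/(\beta\varepsilon)$&$d^3$\\
greedy CD, $L_1$ penalty \cite{KKSJ}&$dR_1^2/\varepsilon$&$d^3$\\
Approx \cite{FR}&$d\|\bar x\|_2/\sqrt\varepsilon$&$d^2$\\
full gradients, $\ell_1$ ball \cite{Log,MBGM}&$d(\Lambda D^2/\varepsilon)^{1/3}$&$d^{5/3}$\\
B\_path (Corollary~\ref{cor:free})&$s(d+D/\bar\delta+D/\sqrt\varepsilon)$&$d$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Lower Bounds (Partial and Full Information Settings)}\label{sec:lower}

In this section $g_i\equiv0$, and a method learns about $\phi$ only through its queries. A method that queries partial derivatives is \emph{zero-respecting} if its query points and its output are supported on the coordinates that have already returned a non-zero derivative. This class contains uniform CD, Approx, B\_path, and every selection rule combined with proximal updates.

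\begin{proposition}\label{prop:partial}
Let $1\le k\le d/2$ be an integer and let $h>0$. For every randomized zero-respecting method that makes at most $kd/32$ queries, there is a least-squares instance with unit columns and $\beta=1$ such that the following holds. The minimizer has $k$ non-zero entries, all in $(0,h)$, and the output has error at least $h^2/(24k)$ with probability at least $1/2$.
\end{proposition}

Take $h^2=25k\varepsilon$, so that the error exceeds $\varepsilon$ and $\|\bar x\|_q\le5k^{1/2+1/q}\sqrt\varepsilon$. The choices $k=s$ and $k=\lfloor\sigma/(5\sqrt\varepsilon)\rfloor$ show that each of the first two terms of \eqref{eq:main} is necessary. These two terms dominate \eqref{eq:main} when $d\ge K$. The choice $k=\lfloor(K/25)^{q/(2+q)}\rfloor$ shows that the exponent in Corollary~\ref{cor:q} is optimal in this class.

Methods that always compute the whole gradient, as max\_r does, cannot exploit sparsity in the same way.

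\begin{proposition}\label{prop:full}
Let $d\ge k+2$. For every deterministic method that evaluates $\phi$ and $\nabla\phi$ at $k$ arbitrary points, there is an instance with $A=I$ and $\beta=1$ that is minimized by a standard basis vector, and on which the output has error at least $1/(80(k+2)^3)$.
\end{proposition}

\section{Related Work}

Adaptive sampling based on dual residues or duality gaps \cite{CQR,PCJ} is analyzed with full information, as is max\_r. The Gauss--Southwell rule has iteration bounds in the $\ell_1$-norm for smooth problems \cite{NSLFK}, which Karimireddy et al.\ \cite{KKSJ} extended to $L_1$-regularized problems. In general, each exact selection costs a pass. Accelerated CD is known for uniform sampling \cite{FR} and for any fixed distribution \cite{QR}. The accelerated semi-greedy method of \cite{LFM} has the same factor $d^2/t^2$ as uniform sampling.

In 2026, the error $\tO(1/k^3)$ after $k$ gradients was obtained on the $\ell_1$ ball under Euclidean smoothness, for quadratics \cite{Ouy} and for general convex functions \cite{MBGM,Log}. Without sparsity, these bounds can be smaller than ours when $K>d^{3/2}$ and $\Lambda$ is small. Proposition~\ref{prop:full} shows that sparsity cannot improve their exponent for deterministic methods, whereas Corollaries~\ref{cor:free} and~\ref{cor:q} go beyond it.

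Safe screening \cite{NFGS} also removes the dimension eventually. It is guaranteed to discard a coordinate of slack $\delta$ once the duality gap is of order $\delta^2$. To reach an error of that order, the bound of Approx requires $d\|\bar x\|_2/\delta$ partial derivatives. If all slacks outside $S$ are at least $\delta$, Corollary~\ref{cor:free} requires $\tO(s(d+D/\delta))$. Garber \cite{Gar} accelerates Frank--Wolfe methods under complementarity conditions, using full gradients. Closest in form to our result is \cite{MWP}, which combines $s$ rounds of support expansion with accelerated solves. It treats non-negative quadratic problems with an $M$-matrix, where one can ensure that only coordinates of the optimal support are added. We need no such structure.

Our algorithm builds on several known ideas. The weight update is of the multiplicative type used for adversarial bandits \cite{ACFS}. Bounding the number of rounds by the doublings of a few distinguished weights is due to Clarkson \cite{Cla}. Reweighted quadratic subproblems drive the methods of \cite{CKMST,EV}, and adaptive quadratic regularization is used for sparse optimization under restricted strong convexity in \cite{AS}. Inexact proximal steps with a linearly convergent inner method appear in \cite{LMH}, and a decreasing $\ell_1$ penalty in \cite{XZ}. Lemma~\ref{lem:sum} adapts the stable-variable argument from the factorization theory of Maurey and Nikishin \cite{Mau}. The lower bounds use Nesterov's chain quadratic \cite{Nes}, the zero-respecting model of \cite{CDHS}, and the smoothed resisting oracle of \cite{GN}. To our knowledge, the bound \eqref{eq:main} and the use of level-set geometry to control the cost of learned weights are new.

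\section{Conclusion}

We showed that CD with bandit feedback can converge at an accelerated rate governed by an effective dimension. For sparse solutions, the ambient dimension then costs only $\tO(s)$ passes, which is optimal up to logarithms among zero-respecting methods. The results are theoretical, and we have not optimized the constants.

We have no matching lower bound for the last term of \eqref{eq:main}. Its factor $\sqrt s$ arises because momentum is discarded between bins. Whether $\tO(sd+D\sqrt{m/\varepsilon})$ is attainable remains open.

\appendix
\section*{Appendix}
\section{Basic Definitions}\label{app:def}

\subsection{The Inner Method}

Let $P=\phi+\sum_i\psi_i$, where $\phi$ is convex and satisfies \eqref{eq:smooth}, and each $\psi_i$ is a closed convex function of one coordinate. Let $p$ be a distribution on $[d]$ with smallest entry $p_{\min}>0$. From a point $y$ with $P(y)<\infty$, ALPHA sets $x=z=y$ and $\alpha=p_{\min}$. In each iteration it forms $v=(1-\alpha)x+\alpha z$, draws $i\sim p$, and sets
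\[
z_i^+=\operatorname*{arg\,min}_{\zeta}\Big\{\zeta\nabla_i\phi(v)+\frac{\alpha}{2p_i}(\zeta-z_i)^2+\psi_i(\zeta)\Big\},\qquad x^+=v+\frac{\alpha}{p_i}(z_i^+-z_i)e_i,
\]
and $\alpha^+=(\sqrt{\alpha^4+4\alpha^2}-\alpha^2)/2$. The other entries of $z$ are unchanged. We use \cite[Theorem~6.2]{QR} in the following form. If $y^\star$ minimizes $P$, then after $k\ge1$ iterations
\begin{equation}\label{eq:alpha}
\E[P(x)]-P(y^\star)\le\frac{4}{((k-1)p_{\min}+2)^2}\Big[(1-p_{\min})\big(P(y)-P(y^\star)\big)+\frac{p_{\min}^2}{2}\sum_i\frac{(y_i-y_i^\star)^2}{p_i^2}\Big].
\end{equation}

\subsection{The Rule max\_r}

Here we use the original variables, with $\|a_i\|=1$. Let $w=\nabla f(Ax)$. The coordinate-wise gaps are $G_i=g_i^\star(-a_i^\top w)+g_i(x_i)+x_ia_i^\top w$, and their sum satisfies $G\ge\epsilon(x)$. The constant $\eta$ bounds $G/\max_iG_i$ along the run. The dual residue $\kappa_i$ is the displacement from $x_i$ to the nearest point of $\partial g_i^\star(-a_i^\top w)$, so $|\kappa_i|\le2L$. If $g_i$ is $\mu_i$-strongly convex with $\mu_i\ge0$, the marginal decrease of \cite{STC} equals
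\begin{equation}\label{eq:r}
r_i=\max_{0\le\gamma\le1}\Big\{\gamma G_i+\frac{\mu_i}{2}\gamma(1-\gamma)\kappa_i^2-\frac{\gamma^2\kappa_i^2}{2\beta}\Big\}.
\end{equation}
The rule max\_r selects a coordinate with the largest $r_i$. The \emph{reference update} adds $\gamma\kappa_i$ to $x_i$, where $\gamma$ attains \eqref{eq:r}. The \emph{proximal update} adds the minimizer $h$ of $ha_i^\top w+h^2/(2\beta)+g_i(x_i+h)$. Both decrease $F$ by at least $r_i$ \cite[Lemma~1]{STC}.

\section{Proofs}\label{app:proofs}

\subsection{Proofs for the Effective Dimension}

\begin{proof}[Proof of Lemma~\ref{lem:slack}]
By the definition of a slack,
\[
g_i(x_i)\ge g_i(\bar x_i)-\nabla_i\phi(\bar x)(x_i-\bar x_i)+\delta_i|x_i-\bar x_i| .
\]
Summing over $i$ and using the convexity of $\phi$ gives $\epsilon(x)\ge\sum_i\delta_i|x_i-\bar x_i|$. Hence every $h\in\cQ$ satisfies $\sum_i\delta_i|h_i|\le2\varepsilon$. With $b_i=1+D\delta_i/(s\varepsilon)$ we get $\sum_ib_i|h_i|\le3D/s$. By the Cauchy--Schwarz inequality, $\|h\|_{1/2}\le(\sum_ib_i|h_i|)(\sum_i1/b_i)$, which is the claim.
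\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Let $\xi_1,\dots,\xi_N$ be independent standard Cauchy variables. Put $X=\sum_t\xi_th^t$, $v=\sum_t|h^t|$ and $c=\sum_tc_t$. The entry $X_i$ has the law of $v_i\xi_1$, and $\E|\xi_1|^{1/2}=\sqrt2$. The set $\cQ$ is convex and symmetric, so $X\in(\sum_tc_t|\xi_t|)\cQ$. Therefore
\[
\sqrt2\sum_i\sqrt{v_i}=\E\sum_i|X_i|^{1/2}\le\sqrt{\frac{mD}{s}}\ \E\Big(\sum_tc_t|\xi_t|\Big)^{1/2}.
\]
We split each $|\xi_t|$ at the level $N$. Direct integration gives
\[
\E\big[|\xi_1|\mathbf 1\{|\xi_1|\le N\}\big]=\frac{\log(1+N^2)}{\pi},\qquad\E\big[|\xi_1|^{1/2}\mathbf 1\{|\xi_1|>N\}\big]\le\frac{4}{\pi\sqrt N}.
\]
By the subadditivity of the square root, Jensen's inequality and $\sum_t\sqrt{c_t}\le\sqrt{Nc}$,
\[
\E\Big(\sum_tc_t|\xi_t|\Big)^{1/2}\le\sqrt c\,\Big(\sqrt{\log(1+N^2)/\pi}+4/\pi\Big).
\]
Squaring gives $\|v\|_{1/2}\le(mD/s)\,c\,\big(\log(1+N^2)/\pi+16/\pi^2\big)$. The last factor is at most $4\log(2N)$.
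\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\hat y^t$ be the minimizer of $P_t$. The quadratic term of $P_t$ gives
\begin{equation}\label{eq:sc}
P_t(y)-P_t(\hat y^t)\ge\sum_i\frac{(y_i-\hat y_i^t)^2}{2\omega_i^t}\qquad\text{for all }y .
\end{equation}
Call a bin \emph{accurate} if
\begin{equation}\label{eq:acc}
P_t(y^{t+1})-P_t(\hat y^t)\le\theta\big(P_t(y^t)-P_t(\hat y^t)\big).
\end{equation}

\begin{lemma}\label{lem:inner}
With probability at least $1-\rho$, all $JB$ bins are accurate.
\end{lemma}

\begin{proof}
Condition on the past at the start of a bin. Since $\omega_i^t\ge1$, we have $p_{\min}\ge1/Z_t$. Consider a run that starts at $y$, and let $\Delta=P_t(y)-P_t(\hat y^t)$. By \eqref{eq:alpha}, \eqref{eq:sc} and $(k-1)p_{\min}+2\ge kp_{\min}$, the expected gap after $k$ iterations is at most
\[
\frac{4}{k^2}\Big(Z_t^2\Delta+Z_t^2\sum_i\frac{(y_i-\hat y_i^t)^2}{2\omega_i^t}\Big)\le\frac{8Z_t^2\Delta}{k^2}.
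\]
For $k=\lceil4Z_t\rceil$ this is at most $\Delta/2$. After $M$ runs, Markov's inequality bounds the probability that \eqref{eq:acc} fails by $2^{-M}/\theta\le\rho/(JB)$. A union bound completes the proof.
\end{proof}

The rest of the argument is deterministic. Note that $\cE>\varepsilon$ in every stage, and that
\begin{equation}\label{eq:tau}
\tau D=\frac{B\cE}{1000\,\ell}.
\end{equation}

\begin{lemma}\label{lem:stage}
Under the assumptions of Theorem~\ref{thm:main}, suppose that a stage starts with $H(y^0)-F(\bar x)\le\cE$ and that its bins are accurate. Then
\begin{enumerate}
\item[(i)] $H(y^B)-F(\bar x)\le\cE/2$;
\item[(ii)] $Z_t=O\big(d\sqrt{\uo}+\sqrt{mK\ell\log(B)/s}\big)$ for all $t<B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $z_i^t=|y_i^{t+1}-y_i^t|/\omega_i^t$, so that $\omega_i^{t+1}=\omega_i^t(1+z_i^t/\tau)$. The weights never decrease, and by the triangle inequality
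\begin{equation}\label{eq:wlow}
\omega_i^t\ge\uo+|y_i^t|/\tau .
\end{equation}

\emph{Step 1: descent.} By \eqref{eq:acc},
\[
H(y^{t+1})+\frac12\sum_i\omega_i^t(z_i^t)^2=P_t(y^{t+1})\le P_t(y^t)=H(y^t).
\]
Since $H(y)-F(\bar x)=\epsilon(y)+\frac{\cE}{10D}\|y\|_1$ is a sum of two non-negative terms, we obtain
\begin{equation}\label{eq:energy}
\epsilon(y^t)\le\cE,\qquad\|y^t\|_1\le10D,\qquad\sum_{t<B}\sum_i\omega_i^t(z_i^t)^2\le2\cE .
\end{equation}

\emph{Step 2: growth of the weights.} For $I\subseteq[d]$ let $W_I^t=\sum_{i\in I}\omega_i^t$. By the Cauchy--Schwarz inequality and \eqref{eq:energy},
\[
W_I^B-W_I^0=\frac1\tau\sum_{t<B}\sum_{i\in I}\omega_i^tz_i^t\le\frac{\sqrt{2B\cE W_I^B}}{\tau}\le\frac{W_I^B}{2}+\frac{B\cE}{\tau^2}.
\]
With \eqref{eq:tau} this gives
\begin{equation}\label{eq:growth}
W_I^B\le2W_I^0+2000\,\ell D/\tau .
\end{equation}
Take $I=\{i\}$. Since $\omega_i^0\ge1$ and $D/\tau\le100K$, we get $\omega_i^B/\omega_i^0\le2+2\cdot10^5\,\ell K\le2^\ell$. As $\log_2(1+a)\ge\min\{a,1\}$ for $a\ge0$, it follows that
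\begin{equation}\label{eq:count}
\sum_{t<B}\min\{z_i^t/\tau,1\}\le\ell\qquad\text{for all }i\in[d].
\end{equation}

\emph{Step 3: the error after one bin.} Let $\gamma_i=(y_i^t-\hat y_i^t)/\omega_i^t$. The optimality of $\hat y^t$ gives $\gamma\in\partial H(\hat y^t)$. Hence
\[
P_t(\hat y^t)\le H(u)+\langle\gamma,\hat y^t-u\rangle+\frac12\sum_i\omega_i^t\gamma_i^2=H(u)+\langle\gamma,y^t-u\rangle-\frac12\sum_i\omega_i^t\gamma_i^2 .
\]
The right-hand side of \eqref{eq:acc} is at most $\theta\cE$, so $H(y^B)\le H(y^{t+1})\le P_t(\hat y^t)+\theta\cE$. Moreover, \eqref{eq:sc} and $\omega_i^t\ge1$ give $|\gamma_i|\le z_i^t+\sqrt{2\theta\cE}$. We have $\|y^t-u\|_1\le11D$, and $D^2\le K\cE$ implies $\theta\cE+11D\sqrt{2\theta\cE}\le0.02\,\cE$. Therefore
\begin{equation}\label{eq:bin}
H(y^B)-H(u)\le0.02\,\cE+\sum_i|y_i^t|z_i^t+\sum_i|u_i|z_i^t\qquad\text{for all }t<B .
\end{equation}

\emph{Step 4: proof of (i).} Let $S$ index the $s$ entries of $u$ of largest magnitude. Call bin $t$ \emph{exceptional} if $z_i^t>\tau$ for some $i\in S$, and \emph{regular} otherwise. By \eqref{eq:count}, at most $s\ell=B/10$ bins are exceptional. For these we use the bound $H(y^B)-H(u)\le\cE$, and for the regular bins we use \eqref{eq:bin}.

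By \eqref{eq:wlow} and \eqref{eq:energy}, $\sum_i(y_i^t)^2/\omega_i^t\le\tau\|y^t\|_1\le10\tau D$. The Cauchy--Schwarz inequality, \eqref{eq:tau} and $\ell\ge2$ then give
\[
\sum_{t<B}\sum_i|y_i^t|z_i^t\le\sqrt{10\tau DB\cdot2\cE}=\frac{B\cE}{\sqrt{50\ell}}\le0.1\,B\cE .
\]
Next, consider the sum of $|u_i|z_i^t$ over all $i$ and all regular $t$. By \eqref{eq:count}, the terms with $z_i^t\le\tau$ contribute at most $\tau\ell D=0.001\,B\cE$. The terms with $z_i^t>\tau$ have $i\notin S$, and there are at most $\ell$ of them for each $i$. They contribute at most
\[
\sum_{i\notin S}|u_i|\Big(\ell\sum_{t<B}(z_i^t)^2\Big)^{1/2}\le\sigma\sqrt{\frac{2\ell\cE}{\uo}}\le s\cE\sqrt{\frac\ell2}=\frac{B\cE}{10\sqrt{2\ell}}\le0.05\,B\cE .
\]
Averaging over all bins yields
\[
H(y^B)-H(u)\le(0.1+0.02+0.1+0.001+0.05)\,\cE<0.3\,\cE .
\]
Since $H(u)-F(\bar x)\le\varepsilon/10+\cE/10\le0.2\,\cE$, this proves (i).

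\emph{Step 5: proof of (ii).} It suffices to bound $\sum_i\sqrt{\omega_i^B}$. Let $W=\sum_i\omega_i^B$. We have $\sum_i\omega_i^0\le d\uo+10D/\tau$, so \eqref{eq:growth} gives
\[
W\le2d\uo+2020\,\ell D/\tau .
\]
If $\ell D/\tau\le d\uo$, then $\sum_i\sqrt{\omega_i^B}\le\sqrt{dW}=O(d\sqrt{\uo})$, as required. Otherwise the path is short:
\begin{equation}\label{eq:path}
\sum_{t<B}\|y^{t+1}-y^t\|_1\le\tau W\le2022\,\ell D .
\end{equation}

Let $x$ and $x'$ have error at most $\cE$, and put $c=\cE/\varepsilon+s\|x-x'\|_1/D\ge1$. By convexity, $\bar x+(x-\bar x)/c$ and $\bar x+(x'-\bar x)/c$ have error at most $\varepsilon$. Their $\ell_1$-distance is at most $D/s$, so $x-x'\in c\cQ$.

We apply this to the $B+1$ vectors $y^0-u$ and $y^{t+1}-y^t$ for $t<B$. By \eqref{eq:energy} and \eqref{eq:path}, their constants $c$ sum to at most
\[
(B+1)\cE/\varepsilon+s(11+2022\,\ell)=O(s\ell\cE/\varepsilon).
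\]
Lemma~\ref{lem:sum} shows that $v=|y^0-u|+\sum_{t<B}|y^{t+1}-y^t|$ satisfies $\|v\|_{1/2}=O(mD\ell\log(B)\,\cE/\varepsilon)$. Also $\|u\|_{1/2}\le mD$ and $\omega_i^B\le\uo+(|u_i|+v_i)/\tau$. With $\tau=s\cE/(100D)$ we conclude that
\[
\sum_i\sqrt{\omega_i^B}\le d\sqrt{\uo}+\sqrt{\frac{\|u\|_{1/2}}{\tau}}+\sqrt{\frac{\|v\|_{1/2}}{\tau}}=d\sqrt{\uo}+O\Big(\sqrt{\frac{mK\ell\log B}{s}}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Lemma~\ref{lem:inner}. The hypothesis of Lemma~\ref{lem:stage} holds in the first stage because $H(0)=F(0)$. From one stage to the next, $\cE$ is halved and $H$ does not increase at any point, so part (i) carries the hypothesis forward. The output therefore satisfies $\epsilon(x)\le2^{-J}\cE_0\le\varepsilon$.

A bin evaluates $M\lceil4Z_t\rceil$ partial derivatives. By part (ii), $B=10s\ell$ and $\sqrt{\uo}\le1+2\sigma/(s\sqrt\varepsilon)$, the total is
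\[
O\Big(JM\ell\Big(sd+\frac{d\sigma}{\sqrt\varepsilon}+\sqrt{smK\,\ell\log B}\Big)\Big),
\]
which is \eqref{eq:main}.
\end{proof}

\subsection{Proofs of the Corollaries}

The $s$-th largest magnitude among the entries of $u$ is at most $\|u\|_qs^{-1/q}$. This gives the standard bound
\begin{equation}\label{eq:tail}
\sigma_s(u)\le\|u\|_q\,s^{1/2-1/q}\qquad(0<q\le2).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Take $u=\bar x$, so that $\sigma_s(u)=0$ and $\|u\|_{1/2}\le sD$. Lemma~\ref{lem:slack} gives $m\le3s+3s\varepsilon d/(D\bar\delta)$. Hence
\[
D\sqrt{sm/\varepsilon}\le\sqrt3\,s\Big(\frac{D}{\sqrt\varepsilon}+\sqrt{\frac{dD}{\bar\delta}}\Big)\le\sqrt3\,s\Big(\frac{D}{\sqrt\varepsilon}+d+\frac{D}{\bar\delta}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eta}]
We first work in the original variables. Let $\epsilon_t$ be the error of max\_r at iteration $t$, let $\Delta_t=\epsilon_t-\epsilon_{t+1}$, and let $h_t\le2L$ be the length of the step. From \eqref{eq:r} and $|\kappa_i|\le2L$ we get $r_i\ge\min\{G_i/2,\beta G_i^2/(8L^2)\}$. Since $\max_iG_i\ge\epsilon_t/\eta$,
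\[
\Delta_t\ge\min\Big\{\frac{\epsilon_t}{2\eta},\ \frac{\beta\epsilon_t^2}{8L^2\eta^2}\Big\}.
\]
In particular, the error eventually reaches $\varepsilon/10$.

Both updates maximize a lower bound on the decrease over an interval of steps that contains zero. This lower bound vanishes at zero and is $1/\beta$-strongly concave in the step. Hence $\Delta_t\ge h_t^2/(2\beta)$.

If $\Delta_t\ge\epsilon_t/(2\eta)$, then $h_t\le2L\le4\eta L\Delta_t/\epsilon_t$. Otherwise $\Delta_t\ge\beta\epsilon_t^2/(8L^2\eta^2)$, and $h_t\le\Delta_t\sqrt{2\beta/\Delta_t}\le4\eta L\Delta_t/\epsilon_t$ again. Let $u$ be the first iterate with error at most $\varepsilon/10$. We bound $\Delta_t/\epsilon_t$ by $1$ for the step that reaches $u$, and by $\log(\epsilon_t/\epsilon_{t+1})$ for the earlier steps. In the variables of Section~\ref{sec:prelim}, this gives
\[
\|u\|_1\le D:=\frac{4\eta L}{\sqrt\beta}\Big(1+\log\frac{10\cE_0}{\varepsilon}\Big),\qquad\text{so that }K=\tO(K_\eta).
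\]

By \eqref{eq:tail} we can take $\sigma=D/\sqrt s$. With $m\le d$, Theorem~\ref{thm:main} gives $T=\tO(sd+d\sqrt{K/s}+\sqrt{sdK})$. Choose $s=\lceil\min\{K^{1/3},\sqrt d\}\rceil$. The bound is then $\tO(d+dK^{1/3})$ if $K\le d^{3/2}$, and $\tO(d^{3/4}K^{1/2})$ otherwise.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:q}]
Take $u=\bar x$, $s=\lceil K^{q/(2+q)}\rceil\le d$ and $\sigma=Ds^{1/2-1/q}$. These are admissible by \eqref{eq:tail} and $\|u\|_1\le\|u\|_q$. We have $\sigma/\sqrt\varepsilon\le s$ and $\sqrt{smK}\le d\sqrt s$, so $T=\tO(sd)$.
\end{proof}

\subsection{Proofs of the Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:partial}]
Draw a sequence of distinct indices $c_1,\dots,c_k\in[d]$ uniformly at random, and let
\[
\phi(x)=\frac14\Big[(h-x_{c_1})^2+\sum_{j=1}^{k-1}(x_{c_j}-x_{c_{j+1}})^2+x_{c_k}^2\Big]+\frac12\sum_{i\notin\{c_1,\dots,c_k\}}x_i^2 .
\]
This function has the form $\frac12\|Ax-Y\|^2$ with unit columns. Its minimizer has $\bar x_{c_j}=h(1-j/(k+1))$ and zeros elsewhere, and its minimum is $h^2/(4(k+1))$.

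We maintain a revealed prefix $c_1,\dots,c_j$, starting with $j=0$. While $j<k$, we reveal $c_{j+1}$ when the method queries it, or when $\lceil d/4\rceil$ queries have missed it since the prefix last grew. At a point supported on the prefix, all partial derivatives outside $c_1,\dots,c_{j+1}$ vanish. By induction, all query points and the output are supported on the prefix, and all answers are determined by the revealed information.

Given that information and the random choices of the method, $c_{j+1}$ is uniform among the indices that are outside the prefix and have not been queried since it last grew. There are at least $d-k-(\lceil d/4\rceil-1)\ge d/4$ of them, so a query hits $c_{j+1}$ with probability at most $4/d$. In $T\le kd/32$ queries, at most $4T/d$ further indices are revealed after misses. The final length $j$ thus satisfies $\E[j]\le8T/d\le k/4$, and $j\le k/2$ with probability at least $1/2$.

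In that case the output has $x_{c_{j+1}}=0$, so the first $j+1$ differences in $\phi$ sum to $h$. Its error is at least
\[
\frac{h^2}{4}\Big(\frac{1}{k/2+1}-\frac{1}{k+1}\Big)=\frac{h^2k}{4(k+1)(k+2)}\ge\frac{h^2}{24k}.
\]
By averaging, some fixed choice of $c_1,\dots,c_k$ has the claimed property.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:full}]
Let $N=k+2$, $\gamma=1/(4N^2)$ and $\mu=\gamma/4$. Treat the output as query number $N-1$. At the $j$-th query $x^j$, choose $c_j\in[N]\setminus\{c_1,\dots,c_{j-1}\}$ with the largest entry $x^j_{c_j}$, and answer according to
\[
\phi_j(x)=\min_y\Big\{\mu b_j(y)+\frac12\|x-y\|_2^2\Big\},\qquad b_j(y)=\max\Big\{0,\ \frac{1-\sum_{i\le N}y_i}{\sqrt N},\ \max_{l\le j}\,(y_{c_l}-l\gamma)\Big\}.
\]
The instance is $\phi=\phi_{N-1}$. As a Moreau envelope, it is convex and $1$-smooth.

We check that the answers are consistent with $\phi$. If $\|y-x^j\|_2\le2\mu$ and $l>j$, then $y_{c_l}-l\gamma\le y_{c_j}-j\gamma$ by the choice of $c_j$. Hence $b_j=b_{N-1}$ on this ball. Both functions are convex and $1$-Lipschitz, so the minimizers $y$ that define $\phi_j(x^j)$ and $\phi(x^j)$ lie within distance $\mu$ of $x^j$. They therefore coincide, and so do the values and the gradients $x^j-y$.

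Let $c_N$ be the remaining index of $[N]$. We have $\phi\ge0$ and $\phi(e_{c_N})=0$, so $e_{c_N}$ is a minimizer. At the output $x$, the maximum of $x_1,\dots,x_N$ is attained at one of $c_1,\dots,c_{N-1}$. Either $\sum_{i\le N}x_i\le1/2$ or this maximum is at least $1/(2N)$. In both cases $b_{N-1}(x)\ge1/(4N)$. The Lipschitz property finally gives
\[
\phi(x)\ge\mu b_{N-1}(x)-\frac{\mu^2}{2}\ge\frac{1}{16N^2}\Big(\frac{1}{4N}-\frac{1}{32N^2}\Big)\ge\frac{1}{80N^3}.\qedhere
\]
\end{proof}

\end{document}
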